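# How Far Do Stochastic Policies Move a Functional Treatment?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic policy for a functional treatment redraws one basis coefficient of the treatment curve from a tilt of its conditional distribution given the other coefficients. Positivity then holds automatically, but the policy can use only the variation that the other coefficients leave unexplained. We ask how much movement can be guaranteed. Let $\sigma^2$ be the residual variance in the linear regression of the policy coefficient on the other $J-1$ coefficients. A tilt $\delta>0$ moves a Gaussian treatment by $\delta\sigma^2$. We prove that the smallest movement among log-concave treatments with the same covariance is $\delta\sigma^2/(J+\delta\sigma\sqrt J)$, up to a factor of 12. The proof rests on a sharp inequality: the total variation distance between a log-concave law on $\mathbb R^J$ and a translate is at most $\sqrt J$ times their Mahalanobis distance. We then show that data add little to this guarantee. If $\log(nJ)\le J^{1/3}$, a sample of size $n$ can improve it by a factor of order at most $\log^2(nJ)$, even when the treatment is in fact Gaussian and its covariance is known. For the untruncated policy, a confidence interval for the effect that is valid for all log-concave treatments has no power to exclude zero at a Gaussian treatment.

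## 1 Introduction

Accelerometers record physical activity as a curve over the day, and investigators want to know how health would respond if part of that curve were raised. Deterministic changes to the curve can violate positivity (Jiang et al., 2026). Barnard et al. (2026) avoid this problem by choosing one basis function and exponentially tilting the conditional distribution of its coefficient, as Díaz and Hejazi (2020) and Schindl et al. (2026) do for scalar treatments. They make the tilt interpretable by converting it to an expected increase in step count.

This conversion depends on how well the rest of the curve predicts the chosen coefficient. If the prediction is perfect, the policy changes nothing, and its effect is zero however beneficial activity may be. Linear prediction error is determined by the covariance, but the policy is governed by the best nonlinear predictor. We ask how much movement the covariance guarantees, and how much more can be established from a sample. We study log-concave treatments, a nonparametric class that excludes exact nonlinear relations among finitely many coefficients.

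The question is connected to work on translates of log-concave measures (Krugova, 1997). In infinite dimensions such a measure can be singular to all of its translates (arXiv:2612.16454, Theorem 4.1), so no guarantee can be free of the dimension. In dimension $J$, the relevant quantity is the total variation distance per unit of translation, after standardizing the covariance. Its sharp bound for $J=1$ is classical (Fradelizi, 1999), and Kosov (2018) bounds it by a constant depending on $J$. The best general order we know of is $J$, which comes from perimeter bounds; see Brazitikos et al. (2026, Proposition 5.2) for convex bodies. Ball (1991) obtains order $\sqrt J$ for convex bodies after a suitable linear transformation, but that transformation is not determined by the covariance.

On the statistical side, Lundborg et al. (2022) show that conditional independence cannot be tested for Gaussian functional data with unknown covariance. In our problem the covariance and the outcome regression may both be known. De et al. (2023) show that $O(J)$ observations detect a convex truncation that removes a fixed fraction of a standard Gaussian. This might suggest that convexity makes our problem tractable.

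We first prove the $\sqrt J$ bound, with the best constant, for every log-concave law and every direction. This gives the order of the smallest possible movement at every tilt. We then construct log-concave treatments that move almost this little and that are nearly indistinguishable from a Gaussian treatment with exactly the same mean and covariance. Together these results determine, up to a squared logarithm, how much movement can be certified.

## 2 Background and rationale

### 2.1 Notation

Let $(A_i(\cdot),Y_i)$, $i\le n$, be independent copies of a treatment curve in $L^2[0,T]$ and an outcome, both with finite second moments. Fix an orthonormal basis $\gamma_1,\gamma_2,\ldots$ whose first element is the policy basis, and let $B_j=\langle A-EA,\gamma_j\rangle$. Barnard et al. (2026) obtain the other elements from functional principal components on three time periods and a Gram–Schmidt step. Our results hold for any fixed choice, and $J$ counts all retained coefficients.

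Write $B=B_1$, $Z=(B_2,\ldots,B_J)$ and $\mathbf B=(B,Z)$. We assume that the covariance matrix $\Sigma$ of $\mathbf B$ is nonsingular for each finite $J$. The residual variance in the linear regression of $B$ on $Z$ is
$$\sigma_J^2=1/(\Sigma^{-1})_{11}.$$
We suppress baseline covariates. The results of Section 3 apply conditionally on them, and those of Section 4 hold even without confounding.

### 2.2 Displacement and the treatment effect

The policy keeps $Z$ and replaces $B$ with a draw $Q$ from
$$q_\delta(b\mid z)\propto e^{\delta b}f(b\mid z),$$
where $f$ is the observed conditional density. We take $\delta>0$, since negative tilts follow by reflection, and consider only laws for which the normalizing constant is finite. For $J=\infty$, the policy tilts the conditional law of $B$ given all other coefficients.

With $m_J(b,z)=E(Y\mid B=b,Z=z)$, define the *displacement* and the effect by
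$$s_J(\delta)=E(Q-B),\qquad \tau_J(\delta)=E\,m_J(Q,Z)-EY.$$
The policy moves the mean curve by $s_J(\delta)\gamma_1$. Under the identification assumptions of Barnard et al. (2026), $\tau_\infty(\delta)$ is its causal effect.

Tilting makes the conditional law stochastically larger, so $Q$ and $B$ can be coupled with $Q\ge B$. If all slopes of $b\mapsto m_J(b,z)$ lie in $[\beta_-,\beta_+]$, then
$$\beta_-s_J(\delta)\le\tau_J(\delta)\le\beta_+s_J(\delta).\tag{1}$$
For a Gaussian treatment, $s_J(\delta)=\delta\sigma_J^2$.

### 2.3 Log-concave treatments

The covariance alone guarantees nothing. If $B=B_2B_3$ with independent standard normal factors, then $B$ is uncorrelated with both, yet no tilt moves it. We use the following condition.

- (**L**: Log-concavity) The vector $\mathbf B$ has a log-concave density.

We call the treatment log-concave if **L** holds for every finite $J$. Examples include Gaussian processes, their restrictions to convex sets, and processes with independent truncated normal, uniform or exponential scores.

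## 3 Guaranteed displacement

### 3.1 Variation left by the other coefficients

**Theorem 1.** *Under condition* **L**, *for every $v\in\mathbb R^J$,*
$$d_{\rm TV}(\mathbf B,\mathbf B+v)\le\sqrt{J\,v^\top\Sigma^{-1}v}.\tag{2}$$
*Consequently,*
$$E\Big\{\sup_b f(b\mid Z)\Big\}\le\frac{\sqrt J}{\sigma_J}\tag{3}$$
*and*
$$\frac{\sigma_J^2}{12J}\le E\{\operatorname{Var}(B\mid Z)\}\le\sigma_J^2.\tag{4}$$
*The factor $\sqrt J$ in (2) and (3) is the best possible for every $J$ and $\Sigma$.*

All proofs are in the supplementary materials. By (4), nonlinear prediction within a log-concave vector can reduce the mean squared error of linear prediction by a factor of at most $12J$. A perimeter bound of order $J$ gives only a factor of order $J^2$. Geometrically, if the uniform law on a convex body has identity covariance, (3) says that the area of each hyperplane projection is at most $\sqrt J$ times the volume of the body.

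The proof uses an integral estimate for moment measures (Lemmas 1 and 2). We recall this estimate, the plan of its proof, and its use to bound the variance of sums of ridge functions from the OpenAI (2026) preprint on the logarithmic Brunn–Minkowski conjecture. We have not checked them against that text, so we prove them in full, and we claim no credit for them. Our contribution is to apply the estimate to the location score and to lift a general log-concave law by one dimension, which yields the exact constant.

### 3.2 Finite tilts

Define
$$s_J^*(\delta)=\frac{\delta\sigma_J^2}{J+\delta\sigma_J\sqrt J}.$$

**Theorem 2.** *Under condition* **L**, *$s_J(\delta)\ge s_J^*(\delta)/12$ for every $\delta>0$. For every $\Sigma$, there is a log-concave law with covariance $\Sigma$ for which $s_J(\delta)=s_J^*(\delta)$ for every $\delta>0$.*

Thus a small tilt may deliver only a fraction $1/J$ of its Gaussian displacement. Increasing the tilt need not help, because $s_J^*(\delta)$ never exceeds $\sigma_J/\sqrt J$. The law attaining $s_J^*$ is a linear image of independent exponential variables. In the other direction, (1) shows that an outcome regression with slope at least $\beta>0$ has effect at least $\beta s_J^*(\delta)/12$.

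## 4 Inference

Theorem 2 concerns the worst case. One might hope to certify more when the data look Gaussian.

Fix a law $P_0$ of $(A,Y)$ with a Gaussian treatment. Let $\mathcal P$ consist of the laws whose treatment is log-concave, with the same mean and covariance operator as under $P_0$, and whose conditional law of $Y$ given $A$ is the same as under $P_0$. Procedures may use all of this information and observe the curves without error.

**Theorem 3.** *For each $\epsilon\in(0,1)$ there are constants $C_\epsilon,J_\epsilon$ with the following property. If $J\ge J_\epsilon$ and $\log(nJ)\le J^{1/3}$, there is a family $\mathcal P_{n,J}\subset\mathcal P$ such that:*

1. *Under each $P\in\mathcal P_{n,J}$, the coefficient $B$ lies almost surely in an interval determined by $Z$, whose length $\lambda(Z)$ satisfies*
$$E_P\,\lambda(Z)^2\le C_\epsilon\,\sigma_J^2\,\frac{\log^2(nJ)}{J}.$$
2. *For every event $\mathcal E$ determined by the sample,*
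$$\sup_{P\in\mathcal P_{n,J}}P^n(\mathcal E)\ge P_0^n(\mathcal E)-\epsilon.$$

Part 1 restricts every policy that redraws $B$ within its conditional support, whether or not it is an exponential tilt. The construction cuts the Gaussian with a random polytope of the kind used by Nazarov (2003). It then divides the density at each point by the probability that the point survives the cut. This hides the truncation, and the parameters can be chosen so that the density remains log-concave.

**Corollary 1.** *Fix $\delta>0$ and $\alpha\in(0,1)$.*

*(a) Let $n,J,\epsilon$ be as in Theorem 3. If $P^n\{\hat s\le s_J(\delta)\}\ge1-\alpha$ for every $P\in\mathcal P$, then, for a constant $C'_\epsilon$,*
$$P_0^n\big\{\hat s\le C'_\epsilon\log^2(nJ)\,s_J^*(\delta)\big\}\ge1-\alpha-\epsilon.$$

*(b) Suppose that $a\mapsto E(Y\mid A=a)$ is Lipschitz on $L^2[0,T]$. For any $n$, if a closed interval $\hat I$ covers $\tau_\infty(\delta)$ with probability at least $1-\alpha$ under every $P\in\mathcal P$, then $P_0^n(0\in\hat I)\ge1-\alpha$.*

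The bound $\hat s=s_J^*(\delta)/12$ is valid without looking at the data. By part (a), it is optimal up to a factor of order $\log^2(nJ)$. In particular, certifying a fixed fraction of the true Gaussian displacement requires $n>J^{-1}\exp(J^{1/3})$ for large $J$.

Part (b) applies even when the true effect is large. For example, let $\gamma_1$ be the leading eigenfunction, with eigenvalue $\theta_1$, and let $E(Y\mid A)=\beta B$. Then $\tau_\infty(\delta)=\beta\delta\theta_1$ under $P_0$.

## 5 Discussion

Conditioning on the rest of the curve secures positivity, but it can reduce the displacement at small tilts by a factor of order $J$. Under log-concavity the loss is never of larger order, and samples of polynomial size cannot rule out nearly all of it.

These results do not contradict the asymptotic normality theorems of Barnard et al. (2026), which assume convergence rates for the fitted conditional density. They show that log-concavity, even with a known covariance and outcome regression, cannot replace such assumptions. Step counts computed from a fitted conditional density depend on those assumptions as well.

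One alternative is to tilt the joint law by $e^{\delta R}$, where $R$ is the linear residual of $B$; joint tilts are studied by Huang et al. (2026). At $\delta=0$, the mean of $(B,Z)$ then has derivative $(\sigma_J^2,0)$ for every log-concave law. This policy no longer holds the distribution of $Z$ fixed.

Our results leave two gaps. We do not know whether 12 can be replaced by 1 in Theorem 2, or whether the squared logarithm in Corollary 1 is necessary. In addition, the constants in Theorem 3 are large, so it gives an order of magnitude and not a numerical statement about any particular study.

## References

Ball, K. (1991). Shadows of convex bodies. *Trans. Amer. Math. Soc.*, 327:891–901.

Barnard, M., Huling, J. D., and Wolfson, J. (2026). Causal inference for functional treatments with stochastic policies. arXiv:2606.27518.

Brazitikos, S., Giannopoulos, A., Hmadi, A., and Tziotziou, N. (2026). On the maximal perimeter of isotropic log-concave probability measures. arXiv:2602.03831.

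*Closability of Dirichlet forms and Rademacher's theorem for log-concave measures in Banach spaces* (2026). arXiv:2612.16454.

Cordero-Erausquin, D. and Figalli, A. (2019). Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.*, 39:7101–7112.

Cordero-Erausquin, D. and Klartag, B. (2015). Moment measures. *J. Funct. Anal.*, 268:3834–3866.

De, A., Nadimpalli, S., and Servedio, R. A. (2023). Testing convex truncation. *Proceedings of SODA*.

Díaz, I. and Hejazi, N. S. (2020). Causal mediation analysis for stochastic interventions. *J. R. Stat. Soc. B*, 82:661–683.

Fathi, M. (2019). Stein kernels and moment maps. *Ann. Probab.*, 47:2172–2185.

Fradelizi, M. (1999). Hyperplane sections of convex bodies in isotropic position. *Beiträge Algebra Geom.*, 40:163–183.

Huang, Z., Dong, K., Lin, T., and Antonelli, J. (2026). Multivariate incremental effects for continuous treatments. arXiv:2604.23534.

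Jiang, Z., Cui, E., and Huling, J. D. (2026). Estimating causal effects of functional treatments with modified functional treatment policies. arXiv:2602.09145.

Klartag, B. (2014). Logarithmically-concave moment measures I. *Lecture Notes in Math.*, 2116:231–260.

Kosov, E. D. (2018). Fractional smoothness of images of logarithmically concave measures under polynomials. *J. Math. Anal. Appl.*, 462. arXiv:1605.00162.

Krugova, E. P. (1997). On translates of convex measures. *Sb. Math.*, 188:227–236.

Lundborg, A. R., Shah, R. D., and Peters, J. (2022). Conditional independence testing in Hilbert spaces with applications to functional data analysis. *J. R. Stat. Soc. B*, 84. arXiv:2101.07108.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.*, 1807:169–187.

OpenAI (2026). Preprint on the logarithmic Brunn–Minkowski conjecture. Cited from memory.

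Schindl, K., Shen, S., and Kennedy, E. H. (2026). Incremental effects for continuous exposures. arXiv:2409.11967.

---

# Supplementary Materials

## S1 Theoretical results and proofs

### S1.1 Theorem 1

We use the following known result. Let $\mu=e^{-U}dx$ be a centered probability measure on $\mathbb R^d$, with $U$ smooth and $\nabla^2U\succeq\eta I$ for some $\eta>0$. Then there is a smooth convex function $\Psi$ such that $\nabla\Psi$ is a diffeomorphism of $\mathbb R^d$ carrying $e^{-\Psi(y)}dy$ to $\mu$, and
$$0\prec\nabla^2\Psi\preceq\eta^{-1}I.$$
Existence is due to Cordero-Erausquin and Klartag (2015). For the Hessian bound see Fathi (2019, Corollary 2.4), which builds on Klartag (2014). Smoothness follows from the regularity theory of optimal transport (Cordero-Erausquin and Figalli, 2019).

Put $G(x)=\nabla^2\Psi(y)$ at $x=\nabla\Psi(y)$, and write $G^{ab}$ for the entries of $G^{-1}$. Subscripts on $U$ and $u$ denote derivatives in $x$, and subscripts on $\Psi$ denote derivatives in $y$. Through Lemma 2, repeated indices are summed and expectations are under $\mu$. Define
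$$D_i=\frac{\partial}{\partial y_i}=G_{ia}\partial_a,\qquad \mathsf d_i=\partial_i-U_i,\qquad \mathcal L=\mathsf d_iD_i,\qquad \Gamma(u,v)=\nabla u^\top G\nabla v,$$
and write $\Gamma(u)=\Gamma(u,u)$.

Integration by parts in $y$ gives $E[D_iu]=E[x_iu]$ for $u\in C_c^\infty$. Hence
$$\mathsf d_jG_{ij}=-x_i,\qquad \mathcal Lu=G_{ij}u_{ij}-x_iu_i,\qquad E[v\mathcal Lu]=-E\Gamma(u,v).\tag{S1}$$
Differentiating the change of variables formula $\log\det G=U-\Psi$ twice in $y$ gives
$$\mathcal LG_{ij}+G_{ij}=G^{ac}G^{be}\Psi_{abi}\Psi_{cej}+(G\,\nabla^2U\,G)_{ij}.\tag{S2}$$
Finally, $\partial_i\mathsf d_j=\mathsf d_j\partial_i-U_{ij}$. Thus smooth compactly supported vector fields $X,X'$ satisfy
$$E[(\mathsf d_iX_i)(\mathsf d_jX'_j)]=E[\partial_jX_i\,\partial_iX'_j]+E[U_{ij}X_iX'_j].\tag{S3}$$

**Lemma 1.** *For $u\in C_c^\infty$, let $H=\nabla^2u$, $M=GHG$, $g=(\mathcal L+1)u$, $W=G\nabla g$ and $F=\mathcal Lg$. Then $W_l=\mathsf d_jM_{jl}$, $F=\mathsf d_lW_l$, and*
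$$EF^2\ge E[W^\top\nabla^2U\,W]+E\operatorname{tr}(\nabla^2U\,MG^{-1}M).$$

*Proof.* By (S1), both $D_lg$ and $\mathsf d_jM_{jl}$ equal
$$\Psi_{abl}u_{ab}+G_{ab}G_{lc}u_{abc}-x_au_{ab}G_{bl}.$$
The identity for $F$ is the definition of $\mathcal L$. Let $K$ be the symmetric matrix $(D_iD_jg)$, and set
$$\mathcal R=E\operatorname{tr}(\nabla^2U\,MG^{-1}M),\qquad \mathcal M=E\operatorname{tr}(HGHG).$$
Taking $X=X'=W$ in (S3) gives
$$EF^2=E\operatorname{tr}(G^{-1}KG^{-1}K)+E[W^\top\nabla^2U\,W].\tag{S4}$$

Next take $X_i=(GH)_{il}$ and $X'_j=M_{jl}$ in (S3), and sum over $l$. The left side is $E[(\mathcal Lu_l)W_l]=-E\operatorname{tr}(HK)$. Therefore
$$-E\operatorname{tr}(HK)=ET_1+\mathcal R,\qquad T_1=\partial_j(GH)_{il}\,\partial_iM_{jl}.\tag{S5}$$
Multiplying (S2) by $(HGH)_{ij}$ and integrating gives
$$\mathcal M-\mathcal R=ET_2,\qquad T_2=\partial_l(HGH)_{ij}\Psi_{ijl}+(HGH)_{ij}G^{ac}G^{be}\Psi_{abi}\Psi_{cej}.\tag{S6}$$

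We claim that $2T_1\ge T_2$ pointwise. Both expressions are invariant under a linear change of $x$ with the dual change of $y$. At a given point we may therefore take $G=I$ and $H=\operatorname{diag}(\lambda_1,\ldots,\lambda_d)$. For a triple $(i,j,l)$, write $a=u_{ijl}$ and $c=\Psi_{ijl}$, which are symmetric in their indices. Then
$$T_1=\sum_{i,j,l}(a+c\lambda_l)\{a+c(\lambda_j+\lambda_l)\},$$
$$T_2=\sum_{i,j,l}\{ac(\lambda_i+\lambda_j)+c^2(\lambda_i\lambda_j+\lambda_i^2)\}.$$
Let $\bar\lambda$, $p$ and $q$ be the averages of $\lambda_i,\lambda_j,\lambda_l$, of their squares, and of their three pairwise products. Then $p\ge q$ and $3\bar\lambda^2=p+2q$. Averaging over permutations of each triple yields
$$2T_1-T_2=\sum_{i,j,l}\{2a^2+4ac\bar\lambda+c^2(p+q)\}=\sum_{i,j,l}\Big\{2(a+c\bar\lambda)^2+\frac{c^2(p-q)}3\Big\}\ge0.$$

By (S5), (S6) and the Cauchy–Schwarz inequality,
$$\mathcal M+\mathcal R\le-2E\operatorname{tr}(HK)\le\mathcal M+E\operatorname{tr}(G^{-1}KG^{-1}K).$$
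Substituting into (S4) completes the proof. ∎

**Lemma 2.** *The closure in $L^2(\mu)$ of $\{\mathcal L(\mathcal L+1)u:u\in C_c^\infty\}$ contains every function orthogonal to the affine functions.*

*Proof.* Let $h\in L^2(\mu)$ be orthogonal to this set. We must show that $h$ is affine. By elliptic regularity, $h$ is smooth and $v=(\mathcal L+1)h$ satisfies $\mathcal Lv=0$.

Let $\chi(x)=\chi_0(x/R)$, where $R\ge1$ and $\chi_0\in C_c^\infty$ takes values in $[0,1]$ and equals one on the unit ball. Since $G$ is bounded, (S1) gives $\Gamma(\chi)\le C/R^2$ and $|\mathcal L\chi|\le C\,1\{|x|\ge R\}$.

If $\mathcal Lw=-\kappa w$ with $\kappa\ge0$, and $\zeta\in C_c^\infty$, integration by parts gives $E\Gamma(\zeta w)=E[w^2\Gamma(\zeta)]+\kappa E[\zeta^2w^2]$. Hence
$$E[\zeta^2\Gamma(w)]\le4E[w^2\Gamma(\zeta)]+2\kappa E[\zeta^2w^2].\tag{S7}$$
Taking $w=v$ and $\zeta=\chi^3$ gives $E[\chi^6\Gamma(v)]\le CR^{-2}\|\chi^2v\|_2^2$. Therefore
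$$\|\chi^2v\|_2^2=E\big[h\{v\mathcal L(\chi^4)+2\Gamma(\chi^4,v)+\chi^4v\}\big]\le C\|h\|_2\|\chi^2v\|_2.$$
Letting $R\to\infty$ shows that $v\in L^2(\mu)$ and then that $\Gamma(v)=0$. So $v$ is constant. After subtracting this constant from $h$, we may assume $\mathcal Lh=-h$.

By (S7), $E\Gamma(h)<\infty$. For $u=\chi h$, it follows that
$$(\mathcal L+1)u=h\mathcal L\chi+2\Gamma(\chi,h)\to0\quad\text{in }L^2(\mu),$$
while $\mathcal Lu$ stays bounded in $L^2(\mu)$. The identities in Lemma 1 give
$$E\operatorname{tr}(HGHG)=E[uF]=E[\mathcal Lu\,(\mathcal L+1)u]\to0.$$
Since $H=\nabla^2h$ on $\{|x|<R\}$, we conclude that $\nabla^2h=0$. ∎

**Lemma 3.** *Let a law on $\mathbb R^d$ with covariance $\Sigma$ have density proportional to $e^{-U}$. Suppose $U$ is an affine function plus a finite sum of terms $w_i=e^{\langle a_i,x\rangle+c_i}$ with $a_i\ne0$. Put $\omega_i=Ew_i$ and $k_i=\operatorname{Cov}(w_i,\log w_i)$. Then, for every $v$,*
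$$\sum_i\frac{\omega_i^2\langle a_i,v\rangle^2}{\omega_i+k_i}\le v^\top\Sigma^{-1}v.$$

*Proof.* An integrable log-concave density has exponential tails, so $|x|$, $U$ and hence each $w_i$ have finite second moments. By dominated convergence, it suffices to prove the inequality after adding $\eta|x|^2/2$ to $U$. We then center the law, so that Lemmas 1 and 2 apply. By (S1), $k_i=E[w_i\,a_i^\top Ga_i]>0$.

For $F$ as in Lemma 1, integrating by parts once and twice gives
$$E[Fw_i]=-E[w_i\langle a_i,W\rangle]=E[w_i\,a_i^\top Ma_i].$$
The Cauchy–Schwarz inequality gives the two bounds
$$(E[Fw_i])^2\le\omega_iE[w_i\langle a_i,W\rangle^2],\qquad (E[Fw_i])^2\le k_iE[w_i\,a_i^\top MG^{-1}Ma_i].$$
Since $\nabla^2U\succeq\sum_iw_ia_ia_i^\top$, Lemma 1 implies
$$\sum_i\Big(\frac1{\omega_i}+\frac1{k_i}\Big)(E[Fw_i])^2\le EF^2.\tag{S8}$$
By Lemma 2, (S8) holds for every $F$ orthogonal to the affine functions.

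Take $F=\partial_vU-\langle\Sigma^{-1}v,x\rangle$. This choice is admissible because $E\partial_vU=0$ and $E[x\,\partial_vU]=v$. With $\beta_i=\langle a_i,v\rangle$,
$$EF^2=E\partial_v^2U-v^\top\Sigma^{-1}v\ge\sum_i\beta_i^2\omega_i-v^\top\Sigma^{-1}v.$$
Also, $F-\sum_i\beta_iw_i$ is affine, so $EF^2=\sum_i\beta_iE[Fw_i]$. By (S8) and the Cauchy–Schwarz inequality,
$$EF^2\le\sum_i\beta_i^2\frac{\omega_ik_i}{\omega_i+k_i}.$$
Comparing the last two displays proves the lemma. ∎

*Proof of Theorem 1.* First suppose that the density on $\mathbb R^J$ is proportional to $e^{-V_N}$, where
$$V_N=\frac1N\log\sum_{i=1}^Ne^{Nh_i}$$
and $h_i$ is affine with gradient $y_i$. Put $p_i=e^{N(h_i-V_N)}$ and $P_i=Ep_i$. Then $\sum_ip_i=1$, $\nabla V_N=\sum_ip_iy_i$ and $\sum_iP_iy_i=0$.

We apply Lemma 3 on $\mathbb R^{J+1}$ to
$$U(x,s)=s+\sum_ie^{N\{h_i(x)-s\}}.$$
Change variables from $s$ to $\Theta=e^{N\{V_N(x)-s\}}$. This shows that $x$ has its original law and that $\Theta$ is an independent gamma variable with shape $1/N$ and unit scale. We have $w_i=\Theta p_i$ and $\operatorname{Cov}(\Theta,\log\Theta)=1$. Hence
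$$a_i=N(y_i,-1),\qquad \omega_i=\frac{P_i}N,\qquad k_i=P_i+\kappa_i,\qquad \kappa_i=\frac{\operatorname{Cov}(p_i,\log p_i)}N\ge0.$$
Moreover,
$$\sum_i\kappa_i=\sum_i\operatorname{Cov}(p_i,h_i)=E\langle\nabla V_N,x-Ex\rangle=J.$$

The minimum over $t$ of the squared Mahalanobis norm of $(v,t)$ under the lifted law is $v^\top\Sigma^{-1}v$. At the minimizing $t$, Lemma 3 gives
$$\sum_i\frac{P_i^2(\langle y_i,v\rangle-t)^2}{2P_i+\kappa_i}\le v^\top\Sigma^{-1}v.\tag{S9}$$
Let $\pi=\sum_iP_i1\{\langle y_i,v\rangle>0\}$ and $\xi_i=1\{\langle y_i,v\rangle>0\}-\pi$. Since $\sum_iP_i\xi_i=0$ and $\sum_iP_iy_i=0$,
$$E(\partial_vV_N)_+\le\sum_iP_i\langle y_i,v\rangle_+=\sum_i\xi_iP_i(\langle y_i,v\rangle-t).$$
With $\theta=\max(\pi,1-\pi)$,
$$\sum_i\xi_i^2(2P_i+\kappa_i)\le2\theta(1-\theta)+J\theta^2\le J.$$
The Cauchy–Schwarz inequality and (S9) now give $E(\partial_vV_N)_+\le\sqrt{Jv^\top\Sigma^{-1}v}$. The total variation distance in (2) is at most $\frac12E|\partial_vV_N|=E(\partial_vV_N)_+$, so (2) holds for these densities.

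A general log-concave density can be written $e^{-V}$, where $V=\sup_ih_i$ for a sequence of affine functions. Since $V(x)\ge a\|x\|_\infty-b$ for some $a>0$ and $b$, we may begin the sequence with the $2J$ functions $\pm ax_j-b$. Then $V_N\to V$ pointwise, and $e^{-V_N}\le e^{b-a\|x\|_\infty}$ for $N\ge2J$. The normalized densities converge in $L^1$, and their covariances converge. This proves (2).

For any density $g$ on $\mathbb R$, any $a$ and any $t>0$,
$$\frac12\int|g(b+t)-g(b)|\,db\ge\int_a^{a+t}g(b)\,db.$$
After division by $t$, the lower limit of the left side as $t\downarrow0$ is therefore at least $\|g\|_\infty$. Apply this to $f(\cdot\mid Z)$. Fatou's lemma and (2) with $v=te_1$ give (3).

A density bounded by $h$ has variance at least $1/(12h^2)$. Jensen's inequality and (3) give the lower bound in (4). The upper bound holds because the conditional mean is the best predictor. The example in Section S1.2 attains equality in (3), which also shows that the constant in (2) cannot be reduced. ∎

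### S1.2 Theorem 2

*Proof.* Condition on $Z$, and write $g=f(\cdot\mid Z)$ and $h=\|g\|_\infty$. The conditional distribution function is log-concave, and its logarithmic derivative at an interior point $b$ of the support is at least $g(b)$. Hence $P(B\le b-r\mid Z)\le e^{-g(b)r}$ for $r\ge0$. For $0\le t\le\delta$, this gives
$$E\{e^{t(B-b)}\mid Z\}\ge E\{e^{-t(b-B)_+}\mid Z\}\ge\frac{g(b)}{g(b)+t}.$$
Consequently $q_t(b\mid Z)\le h+t$.

The derivative of the tilted mean in $t$ is the tilted variance, which is at least $1/\{12(h+t)^2\}$. Integrating gives
$$E(Q-B\mid Z)\ge\frac{\delta}{12h(h+\delta)}.$$
The right side is convex and decreasing in $h$. Jensen's inequality and (3) yield $s_J(\delta)\ge s_J^*(\delta)/12$.

For the example, let $\mathbf 1\in\mathbb R^J$ be the vector of ones. Since $|\Sigma^{-1/2}\sigma_Je_1|=1$, there is a matrix $\mathcal T$ with $\mathcal T\mathcal T^\top=\Sigma$ and $\mathcal T\mathbf 1=\sigma_J\sqrt J\,e_1$. Set $\mathbf B=\mathcal T(\mathbf 1-\xi)$, where $\xi_1,\ldots,\xi_J$ are independent standard exponentials.

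Knowing $Z$ is equivalent to knowing $\xi-(\min_j\xi_j)\mathbf 1$. By lack of memory, $\min_j\xi_j$ is independent of this vector and is exponential with rate $J$. Given $Z$, the coefficient $B$ is thus a constant minus an exponential variable with rate $h=\sqrt J/\sigma_J$. This gives equality in (3). Tilting changes the rate to $h+\delta$, so
$$s_J(\delta)=\frac1h-\frac1{h+\delta}=s_J^*(\delta).\qquad∎$$

### S1.3 Theorem 3

*Proof.* Put $\ell=\log(nJ)$, so that $\log J\le\ell\le J^{1/3}$. Throughout, $J$ is sufficiently large and $c,C$ denote positive absolute constants.

Let $b$ be the linear residual of $B$ divided by $\sigma_J$, and let $z$ be a whitened version of $Z$. Under $P_0$, the vector $x=(b,z)$ has the standard Gaussian law $\phi$. We replace $\phi$ by a centered log-concave law with identity covariance, and keep the conditional law of everything else given $x$. The curve is an affine function of $x$ plus an independent Gaussian element, so the resulting law belongs to $\mathcal P$.

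*Step 1: The random polytope.* Set
$$S=J^{-1}\operatorname{diag}(\ell,1,\ldots,1),\qquad r(x)=x^\top Sx,\qquad r_\pm=1\pm30/\ell,\qquad t^2=160\ell.$$
Define
$$\Omega=\{b^2\le20\ell,\ r(x)\le r_+\},\qquad \Omega_0=\Omega\cap\{r(x)\ge r_-\}.$$
The set $\Omega$ is convex and symmetric. Normal and chi-squared tail bounds give $\phi(\Omega_0^c)\le4e^{-10\ell}$. On $\Omega$ we have $|x|^2\le2J$ and $|Sx|^2\le22/J$.

Let $\nu$ be $N$ times the Gaussian law $\mathcal N(0,S)$, and draw a Poisson process with intensity $\nu$. We write $\mathbb P$ and $\mathbb E$ for this randomness. Put $\mathcal C_x=\{g:|\langle g,x\rangle|>t\}$, and let $\mathcal K$ be the set of $x\in\Omega$ for which $\mathcal C_x$ contains no Poisson point. Then $\mathcal K$ is convex and symmetric.

For $x\in\Omega$ we have $\mathbb P(x\in\mathcal K)=e^{-\Lambda(x)}$, where
$$\Lambda(x)=\nu(\mathcal C_x)=\rho(r(x)),\qquad \rho(r)=2N\bar\Phi(t/\sqrt r),$$
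and $\bar\Phi$ is the standard normal tail. Choose $N$ so that $\rho(r_+)=\Lambda_+:=c_0J/\ell^2$, for a small absolute constant $c_0$.

Let $\varphi$ be the standard normal density and $u=t/\sqrt r$. Then $\rho'=Nt^{-2}u^3\varphi(u)$ and $\rho''\le Nt^{-4}u^7\varphi(u)/2$. Both right sides decrease in $u$ for $u\ge\sqrt7$. Using $u\bar\Phi(u)\le\varphi(u)\le2u\bar\Phi(u)$ for $u\ge1$, we obtain
$$\rho'\le t^2\Lambda_+,\quad \rho''\le t^4\Lambda_+\quad\text{on }(0,r_+],\qquad (\log\rho)'\le4t^2\quad\text{on }[r_-,r_+].$$
It follows that $\Lambda\ge c\Lambda_+$ on $\Omega_0$. For $c_0$ small enough, it also follows that on $\Omega$,
$$\nabla^2\Lambda=2\rho'S+4\rho''(Sx)(Sx)^\top\preceq Cc_0I\preceq I/4.\tag{S10}$$

*Step 2: Hiding the truncation.* Let $w=1_{\mathcal K}e^\Lambda$. For $x_1,\ldots,x_k\in\Omega$,
$$\mathbb E\prod_{i\le k}w(x_i)=\prod_{i\le k}\exp\Big\{\nu\Big(\mathcal C_{x_i}\cap\bigcup_{j<i}\mathcal C_{x_j}\Big)\Big\}\ge1.\tag{S11}$$

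We show that the intersections are usually negligible. Note that
$$\mathcal C_x\cap\mathcal C_{x'}\subset\mathcal C_{(x+x')/2}\cup\mathcal C_{(x-x')/2}.$$
If $x,x'\in\Omega$ and $|x^\top Sx'|\le1/3$, then $r((x\pm x')/2)\le2r_+/3$. Since $\bar\Phi(u)e^{u^2/2}$ is decreasing,
$$\nu(\mathcal C_x\cap\mathcal C_{x'})\le2\rho(2r_+/3)\le2\Lambda_+e^{-t^2/(4r_+)}\le e^{-19\ell}.$$
For fixed $x'\in\Omega$, the set $\{x:|x^\top Sx'|>1/3\}$ has $\phi$-measure at most $2e^{-J/396}\le e^{-\Lambda_+-19\ell}$. Also, $\nu(\mathcal C_x)\le\Lambda_+$ throughout $\Omega$. For any collection of at most $2n$ points $x_j\in\Omega$, we therefore have
$$\int_\Omega\Big[\exp\Big\{\nu\Big(\mathcal C_x\cap\bigcup_j\mathcal C_{x_j}\Big)\Big\}-1\Big]d\phi(x)\le6ne^{-19\ell}\le e^{-18\ell}.$$
Integrating (S11) one variable at a time gives
$$\mathbb E\Big(\int w\,d\phi\Big)^{2n}\le(1+e^{-18\ell})^{2n}\le2.\tag{S12}$$
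The cases $k=1,2$ show that, for every polynomial $h$,
$$\mathbb E\int hw\,d\phi=\int_\Omega h\,d\phi,\qquad \operatorname{Var}\Big(\int hw\,d\phi\Big)\le e^{-18\ell}\sup_\Omega h^2.\tag{S13}$$

*Step 3: Matching the covariance exactly.* Let $\mathbf h$ be the vector of orthonormal polynomials $1$, $(x_i^2-1)/\sqrt2$ and $x_ix_j$ for $i<j$. Put $\mathbf G=\int\mathbf h\mathbf h^\top w\,d\phi$. The matrix $\mathbf h\mathbf h^\top$ has at most $J^4$ entries. Each has $L^2(\phi)$ norm at most $C$ and is bounded by $CJ^2$ on $\Omega$. By (S13),
$$\mathbb E\|\mathbf G-I\|_{\rm HS}^2\le CJ^4(e^{-10\ell}+J^4e^{-18\ell})\le Ce^{-6\ell}.$$
Thus $\|\mathbf G-I\|_{\rm HS}\le e^{-2\ell}$ with probability at least $1-Ce^{-2\ell}$.

On this event define $p=\mathbf h^\top\mathbf G^{-1}\mathbf e$, where $\mathbf e=\int\mathbf h\,d\phi$. The coefficient vector of $p-1$ has norm at most $2e^{-2\ell}$. Hence
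$$\sup_\Omega|p-1|\le\frac{C}{nJ},\qquad \|\nabla^2p\|\le Ce^{-2\ell}.\tag{S14}$$
Let $d\mu_{\mathcal K}=pw\,d\phi$. This is a symmetric positive measure with $\int\mathbf h\,d\mu_{\mathcal K}=\mathbf e$. It is therefore a centered probability measure with identity covariance.

Up to a constant, its negative log density on $\mathcal K$ is $|x|^2/2-\Lambda-\log p$. By (S10) and (S14), the Hessian of this function is at least $I/2$. So $\mu_{\mathcal K}$ is log-concave.

*Step 4: Short chords.* Let $\lambda_0(x)$ be the length of $\mathcal K\cap(x+\mathbb Re_1)$. It depends on $x$ only through $z$ and is at most $9\sqrt\ell$.

Fix $x\in\Omega_0$ and $0<s\le9\sqrt\ell$. Let $g\sim\mathcal N(0,S)$, $\zeta=\langle g,x\rangle$ and $a=\sqrt{\ell/J}$. Given $\zeta\in[0,t]$, the coordinate $g_1$ is normal with
$$|E(g_1\mid\zeta)|=\frac{\ell|b|\zeta}{Jr(x)}\le\frac{C\ell^2}{J}\le Ca,\qquad \operatorname{Var}(g_1\mid\zeta)=a^2\Big\{1-\frac{\ell b^2}{Jr(x)}\Big\}\ge\frac{a^2}2.$$
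Each of the events $\{\pm g_1>a\}$ thus has conditional probability at least $c$.

If $t-sa\le\zeta\le t$ and $\pm g_1>a$, then $g\in\mathcal C_{x\pm se_1}\setminus\mathcal C_x$. Here $sa\le t$, and the density of $\zeta$ decreases on $[0,t]$. Therefore
$$\nu(\mathcal C_{x\pm se_1}\setminus\mathcal C_x)\ge cNsa\,\varphi\big(t/\sqrt{r(x)}\big)\ge c\,sat\,\Lambda(x)\ge cs\sqrt J/\ell.$$
Poisson counts on disjoint sets are independent, so
$$\mathbb P\{\lambda_0(x)>2s\mid x\in\mathcal K\}\le2e^{-cs\sqrt J/\ell}.$$
Using the bound $9\sqrt\ell$ on $\Omega\setminus\Omega_0$, we obtain
$$\mathbb E\int\lambda_0^2w\,d\phi=\int_\Omega\mathbb E\{\lambda_0(x)^2\mid x\in\mathcal K\}\,d\phi(x)\le C\ell^2/J.$$

*Step 5: Conclusion.* Let $\mathcal G$ be the event that $\|\mathbf G-I\|_{\rm HS}\le e^{-2\ell}$ and $\int\lambda_0^2w\,d\phi\le C_1\epsilon^{-2}\ell^2/J$. For a large absolute constant $C_1$ and $J\ge J_\epsilon$, Markov's inequality gives $\mathbb P(\mathcal G^c)\le\epsilon^2/8$. Let $\mathcal P_{n,J}$ consist of the laws built from $\mu_{\mathcal K}$ on $\mathcal G$. Part 1 follows from (S14), with $\lambda=\sigma_J\lambda_0$.

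For part 2, let $\chi(x_1,\ldots,x_n)$ be the conditional probability of $\mathcal E$ given the $n$ standardized coefficient vectors. This function is the same under $P_0$ and under every constructed law. By (S11), (S12) and the Cauchy–Schwarz inequality,
$$\mathbb E\Big[1_{\mathcal G}\int\chi\prod_{i\le n}w(x_i)\,d\phi^n\Big]\ge P_0^n(\mathcal E)-n\phi(\Omega^c)-\sqrt{2\mathbb P(\mathcal G^c)}.$$
By (S14), $\prod_ip(x_i)\ge1-C/J$ on $\Omega^n$. Consequently,
$$\sup_{P\in\mathcal P_{n,J}}P^n(\mathcal E)\ge P_0^n(\mathcal E)-\epsilon/2-C/J,$$
which proves part 2 for $J\ge J_\epsilon$. ∎

### S1.4 Corollary 1

*Proof.* (a) A law on an interval of length $\lambda$ has variance at most $\lambda^2/4$, and so do all of its tilts. For $P\in\mathcal P_{n,J}$, part 1 of Theorem 3 therefore gives
$$s_J(\delta)\le\min\{\delta E_P\lambda^2/4,\ E_P\lambda\}\le C'_\epsilon\log^2(nJ)\,s_J^*(\delta).$$
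The event that $\hat s$ exceeds the right side has probability at most $\alpha$ under each such $P$. By part 2, it has probability at most $\alpha+\epsilon$ under $P_0$.

(b) Fix $n$, $\epsilon$ and $\eta>0$, and let $L$ be the Lipschitz constant. Under $P\in\mathcal P_{n,J}$, the conditional law of $B$ given all other coefficients is supported on the interval in part 1. So is its tilt. Hence
$$|\tau_\infty(\delta)|\le L\,E_P\lambda\le L\sqrt{C_\epsilon\operatorname{Var}(B)}\,\frac{\log(nJ)}{\sqrt J}.$$
For large $J$, the conditions of Theorem 3 hold and this bound is at most $\eta$. Part 2 then gives
$$P_0^n\{\hat I\cap[-\eta,\eta]=\emptyset\}\le\alpha+\epsilon.$$
Let $\epsilon\downarrow0$ and then $\eta\downarrow0$. Since $\hat I$ is closed, $P_0^n(0\notin\hat I)\le\alpha$. ∎
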